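\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}_\tau}
\newcommand{\Lt}{\mathcal{L}_\tau}

\title{An Extreme-Value Proof of Spectral Dissipation in Games-in-Games:\\ Entropy-Selected Reversible Generators and Gap Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the closed-loop spectral dissipation theorem of Pan and Zhu. In that theorem, an entropy-regularized zero-sum game selects the generator of a finite Markov chain. The selected generators are assumed irreducible and reversible for one common distribution, on a compact set containing the value path. The conclusion is that disagreement between regime values is damped at least at the rate of the current spectral gap, which is bounded away from zero. The original argument passes through the implicit-function theorem, Weyl's perturbation bound, and a comparison principle for Dini derivatives. We obtain every conclusion, with the same constants, by taking one minimum and one maximum of continuous functions. Separately, we bound the gap from below explicitly under the same hypotheses, and we illustrate the estimates on a two-regime game.
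\end{abstract}

\section{Introduction}

Regime-switching models describe systems whose continuous dynamics depend on a mode that jumps among finitely many values. When two opponents influence the jump rates, the generator of the mode process depends on the values of the regimes, and those values in turn evolve under the generator. The \textit{games-in-games} architecture of Pan and Zhu \cite{PanZhu} formalizes this loop. In its linear-quadratic form, the rates come from the logit equilibrium \cite{McKelveyPalfrey} of a matrix game in each regime. The main theorem \cite[Theorem~1]{PanZhu} controls the disagreement between regime values by the spectral gap of the generator being played.

Estimates of this kind have a long history. \textit{Semicontraction theory} \cite{Jafarpour,DePasquale} bounds disagreement in time-varying averaging flows through logarithmic seminorms. The \textit{quadratic integral inequality} of Ou-Iang \cite{OuIang} (see \cite[Theorem~1.1]{CheungMa} and \cite[Lemme~A.5]{Brezis}) converts an energy estimate into a norm estimate. Neither says how a game selects its generator.

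The proof in \cite{PanZhu}, the only one known to us, therefore has two technical parts. The first shows that the equilibrium is smooth in the regime values and passes Lipschitz regularity to the gap. The second differentiates the norm of the disagreement, with a separate treatment of its zeros. Both parts compute derivatives that do not appear in the theorem, and this paper does without them.

The paper makes three contributions, under the hypotheses of \cite{PanZhu} recalled in Section~\ref{sec:problem}:
\begin{enumerate}
\item We obtain the uniform gap from uniqueness of the saddle and compactness, by the closed-graph argument familiar from Berge's maximum theorem \cite{Berge}. No first-order conditions or Hessians are needed.
\item We obtain the integral bound by evaluating the energy inequality at the time when a weighted form of the bound is most violated. The violation $m$ satisfies $m^2\le0$. This step re-proves the case of Ou-Iang's inequality that we need, without division or a case distinction.
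\item Outside the main proof, we compare every selected generator with the generator of uniform play. This gives an explicit lower bound on the gap.
\end{enumerate}
The model and the theorem are due to Pan and Zhu, and the two-line energy computation is essentially theirs. No result of their paper is used.

Section~\ref{sec:problem} sets up the outer game, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:case} adds explicit constants, an example, and a comparison with earlier arguments. Section~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation}\label{sec:problem}

Let $\mathcal I=\{1,\dots,N\}$, $N\ge2$, be the set of regimes. In each regime a minimizing stabilizer and a maximizing attacker choose mixed actions $f\in\Delta(\mathcal A_D)$ and $g\in\Delta(\mathcal A_A)$ over finite action sets. The resulting transition rates are
\begin{equation}\label{eq:rates}
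\mu_{ij}(f,g)=\bar\mu_{ij}+f^\top\Lambda_{ij}g,\qquad j\ne i,
\end{equation}
and are assumed nonnegative for all $f,g$. Fix $\tau_D,\tau_A>0$ and write $h(f)=\sum_af_a\log f_a$, with $0\log0=0$. Given regime values $\bq\in\mathbb R^N$, the payoff in regime $i$ is
\[
G_i(\bq;f,g)=\sum_{j\ne i}\mu_{ij}(f,g)(q_j-q_i)+\tau_Dh(f)-\tau_Ah(g).
\]
A saddle is a pair $(f^*,g^*)$ such that
\begin{equation}\label{eq:saddle}
G_i(\bq;f^*,g)\le G_i(\bq;f^*,g^*)\le G_i(\bq;f,g^*)\qquad\text{for all }f,g.
\end{equation}

The statement of the theorem presupposes that there is exactly one saddle, and we recall why. By the minimax theorem \cite{Sion}, a continuous convex--concave function on a product of two nonempty compact convex subsets of Euclidean spaces has a saddle. If $(f,g)$ and $(f',g')$ are both saddles of $G=G_i(\bq;\cdot,\cdot)$, then
\[
G(f,g)\le G(f',g)\le G(f',g')\le G(f,g')\le G(f,g).
\]
Thus $f'$ also minimizes the strictly convex function $G(\cdot,g)$, and $g'$ also maximizes the strictly concave function $G(f,\cdot)$. Hence $(f',g')=(f,g)$.

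\begin{definition}[Selected generator and closed-loop flow \cite{PanZhu}]\label{def:flow}
Let $(f_i^*(\bq),g_i^*(\bq))$ be the saddle in regime $i$. The selected generator $\Pi_\tau^*(\bq)=-\Lt(\bq)$ has rates $\mu_{ij}^*(\bq)=\mu_{ij}(f_i^*(\bq),g_i^*(\bq))$, so that
\[
(\Lt(\bq)\bz)_i=\sum_{j\ne i}\mu_{ij}^*(\bq)(z_i-z_j).
\]
In backward time $s=T-t$, the selected running source is
\[
\phi_{\tau,i}(s,\bq)=\operatorname{Tr}P_i(T-s)+\tau_Dh(f_i^*(\bq))-\tau_Ah(g_i^*(\bq)).
\]
A closed-loop path on $[0,S]$, where $0<S\le T$, is an absolutely continuous solution of
\begin{equation}\label{eq:flow}
\bk'(s)=\bphi(s,\bk(s))-\Lt(\bk(s))\bk(s),\qquad \bk(0)=\zero.
\end{equation}
\end{definition}

In \cite{PanZhu} the matrices $P_i$ solve the coupled Riccati equations of the inner game. Here they may be any continuous matrix functions on $[T-S,T]$.

\begin{assumption}[Common reversible distribution]\label{ass:main}
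The set $K\subset\mathbb R^N$ is nonempty and compact. There is a probability vector $\bpi$ such that, for each $\bq\in K$, the generator $\Pi_\tau^*(\bq)$ is irreducible and $\bpi$-reversible.
\end{assumption}

In particular $\bpi^\top\Lt(\bq)=\zero^\top$ on $K$, and irreducibility makes every $\pi_i$ positive. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\bpi)$, and $\bz^\perp=\bz-(\bpi^\top\bz)\one$. The spectral gap is given by the usual variational formula
\begin{equation}\label{eq:gap}
\lambda_2(\bq)=\min_{\bz\in\mathbb S}\langle\bz,\Lt(\bq)\bz\rangle,
\qquad
\mathbb S=\{\bz:\bpi^\top\bz=0,\ \|\bz\|=1\}.
\end{equation}
It is positive at each $\bq\in K$ for the standard reason. The identity $2z_i(z_i-z_j)=(z_i-z_j)^2+(z_i^2-z_j^2)$ and the invariance of $\bpi$ give
\begin{equation}\label{eq:dirichlet}
\langle\bz,\Lt(\bq)\bz\rangle=\frac12\sum_i\sum_{j\ne i}\pi_i\mu_{ij}^*(\bq)(z_i-z_j)^2,
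\end{equation}
and by irreducibility the right side vanishes only for constant $\bz$.

\section{Closed-Loop Spectral Dissipation}\label{sec:proof}

The proof needs only one property of the game.

\begin{lemma}[Continuity of the selection]\label{lem:cont}
The saddle $(f_i^*(\bq),g_i^*(\bq))$ is continuous in $\bq$. Hence $\Lt$, $\bphi$ and the function $\lambda_2$ in \eqref{eq:gap} are continuous.
\end{lemma}

\begin{proof}
Let $\bq_n\to\bq$. The inequalities \eqref{eq:saddle} pass to the limit, so every limit point of the saddles at $\bq_n$ is the unique saddle at $\bq$. A sequence in a compact set with only one limit point converges. Continuity of $\Lt$ and $\bphi$ follows from their formulas. Finally, $\lambda_2$ is the minimum of a jointly continuous function over the fixed compact set $\mathbb S$.
\end{proof}

The right side of \eqref{eq:flow} is therefore continuous, so closed-loop paths are $C^1$.

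\begin{theorem}[Spectral dissipation; Pan and Zhu]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\bk:[0,S]\to K$ be a closed-loop path. Abbreviate $\bphi^\perp(s)=\bphi(s,\bk(s))^\perp$.
\begin{enumerate}
\item[(i)] \emph{(Dissipation.)} At every time in $[0,S]$,
\begin{equation}\label{eq:energy}
\frac12\frac{d}{ds}\|\bk^\perp\|^2
=\langle\bk^\perp,\bphi^\perp\rangle-\langle\bk^\perp,\Lt(\bk)\bk^\perp\rangle
\le\|\bk^\perp\|\,\|\bphi^\perp\|-\lambda_2(\bk)\|\bk^\perp\|^2.
\end{equation}
\item[(ii)] \emph{(Integral bound.)} For every $s\in[0,S]$,
\begin{equation}\label{eq:filter}
\|\bk^\perp(s)\|\le\int_0^s\exp\Bigl(-\int_r^s\lambda_2(\bk(u))\,du\Bigr)\|\bphi^\perp(r)\|\,dr.
\end{equation}
\item[(iii)] \emph{(Uniform rate.)} The number $\underline\lambda_K=\inf_{\bq\in K}\lambda_2(\bq)$ is positive, and the exponential weight in \eqref{eq:filter} is at most $e^{-\underline\lambda_K(s-r)}$.
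\end{enumerate}
\end{theorem}

\begin{proof}
(i) Constant vectors are orthogonal to $\bk^\perp$ and are annihilated by $\Lt$. Hence $\frac12\frac{d}{ds}\|\bk^\perp\|^2=\langle\bk^\perp,\bk'\rangle$, and inserting \eqref{eq:flow} gives the equality. The inequality follows from Cauchy--Schwarz and \eqref{eq:gap}.

(ii) Put
\[
w(s)=\exp\int_0^s\lambda_2(\bk(u))\,du,\qquad
y(s)=w(s)\|\bk^\perp(s)\|,\qquad
B(s)=\int_0^sw(r)\|\bphi^\perp(r)\|\,dr.
\]
The claim \eqref{eq:filter} is $y\le B$. The function $y^2=w^2\|\bk^\perp\|^2$ is $C^1$, and \eqref{eq:energy} says that $(y^2)'\le2yB'$. Let $m$ be the maximum of the continuous function $y-B$ on $[0,S]$, attained at $s_*$. Since $y(0)=B(0)=0$, $y\le B+m$ and $B'\ge0$,
\[
\bigl(B(s_*)+m\bigr)^2=y(s_*)^2\le\int_0^{s_*}2(B+m)B'\,dr=\bigl(B(s_*)+m\bigr)^2-m^2.
\]
Therefore $m=0$, and $y\le B$.

(iii) The function $\lambda_2$ is continuous and positive on the compact set $K$, so its minimum there is positive. The bound on the weight follows because $\bk(u)\in K$.
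\end{proof}

This proves all of \cite[Theorem~1]{PanZhu}.

\begin{remark}[Scope of the hypotheses]
Reversibility was used only through the invariance of $\bpi$. The theorem thus also holds for irreducible selected generators that merely share an invariant distribution on $K$, provided $\lambda_2$ is defined by \eqref{eq:gap}. In that case $\lambda_2$ is the gap of the self-adjoint part of $\Lt$ in $L^2(\bpi)$.
\end{remark}

\section{Quantitative Structure of the Selected Generator}\label{sec:case}

Nothing in this section is needed for Theorem~\ref{thm:main}. We first make its uniform rate explicit. We also recover the Lipschitz estimate of \cite[Proposition~4]{PanZhu}, which is a by-product of the original proof.

\subsection{Explicit Estimates for the Gap}

Set $\theta=1/\tau_D+1/\tau_A$ and $\mathbf M_i(\bq)=\sum_{j\ne i}\Lambda_{ij}(q_j-q_i)$. Let $\omega(\bq)$ be the largest difference between two entries of one matrix $\mathbf M_i(\bq)$, maximized over $i$. Write $|E|_{\max}$ for the largest absolute entry of a matrix $E$.

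The strictly convex function $c^\top f+\tau h(f)$ is minimized on the simplex at $f_a\propto e^{-c_a/\tau}$, because its gradient at that point is a multiple of $\one$. With $M=\mathbf M_i(\bq)$, the saddle $(f,g)$ in regime $i$ therefore satisfies the familiar logit equations \cite{McKelveyPalfrey,Cen}
\begin{equation}\label{eq:logit}
f_a\propto e^{-(Mg)_a/\tau_D},\qquad g_b\propto e^{(M^\top f)_b/\tau_A}.
\end{equation}
At $\bq=\zero$ both players mix uniformly, so $\Pi_\tau^*(\zero)$ can be read directly from the data. The next result combines the standard lower bound on logit probabilities (as in \cite[Lemma~A.4]{Chen}) with the comparison of Dirichlet forms \cite{DiaconisSaloffCoste}.

\begin{proposition}[Comparison with uniform play]\label{prop:floor}
For every $\bq\in\mathbb R^N$ and $j\ne i$,
\begin{equation}\label{eq:compare}
e^{-\theta\omega(\bq)}\mu_{ij}^*(\zero)\le\mu_{ij}^*(\bq)\le e^{\theta\omega(\bq)}\mu_{ij}^*(\zero).
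\end{equation}
Thus $\Pi_\tau^*(\bq)$ is irreducible either for all $\bq$ or for none. Under the hypotheses of Theorem~\ref{thm:main},
\[
\lambda_2(\bq)\ge e^{-\theta\omega(\bq)}\lambda_2(\zero)\qquad\text{for all }\bq\in K.
\]
\end{proposition}

\begin{proof}
Write $\omega=\omega(\bq)$. Any two coordinates of $Mg$, and any two of $M^\top f$, differ by at most $\omega$. By \eqref{eq:logit}, the ratio of any two of the weights $f_ag_b$ is at most $e^{\theta\omega}$. Each weight is therefore within a factor $e^{\theta\omega}$ of their average, which is the uniform weight used at $\bq=\zero$. Now
\[
\mu_{ij}^*(\bq)=\sum_{a,b}f_ag_b\bigl(\bar\mu_{ij}+(\Lambda_{ij})_{ab}\bigr),
\]
and each bracket is the nonnegative rate of a pure action pair. This gives \eqref{eq:compare}. Since $\zero=\bk(0)\in K$, formula \eqref{eq:dirichlet} applies at both $\zero$ and $\bq\in K$. Compare the two sums term by term and minimize over $\mathbb S$.
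\end{proof}

The Lipschitz estimate follows from the standard strong-monotonicity argument for regularized zero-sum games; compare \cite{Cen,Sokota}.

\begin{proposition}[Lipschitz dependence]\label{prop:lip}
For all $\bq,\bq'\in\mathbb R^N$ and $j\ne i$,
\[
|\mu_{ij}^*(\bq)-\mu_{ij}^*(\bq')|\le\theta\,|\Lambda_{ij}|_{\max}\,|\mathbf M_i(\bq-\bq')|_{\max}.
\]
Under Assumption~\ref{ass:main}, with $D_{\bpi}=\operatorname{diag}(\bpi)$, there is a constant $C$ depending only on $\theta$, $\bpi$ and the $\Lambda_{ij}$ such that, for $\bq,\bq'\in K$,
\[
|\lambda_2(\bq)-\lambda_2(\bq')|
\le\bigl\|D_{\bpi}^{1/2}\bigl(\Lt(\bq)-\Lt(\bq')\bigr)D_{\bpi}^{-1/2}\bigr\|_2
\le C\|\bq-\bq'\|_2.
\]
\end{proposition}

\begin{proof}
Let $(f,g)$ and $(f',g')$ be the saddles in regime $i$ at $\bq$ and $\bq'$. Put $E=\mathbf M_i(\bq-\bq')$ and $\delta=\|f-f'\|_1+\|g-g'\|_1$. Take logarithms in \eqref{eq:logit}, subtract the two systems, and pair them with $f-f'$ and $g-g'$. The normalizing constants drop out and the terms $\pm(f-f')^\top\mathbf M_i(\bq')(g-g')$ cancel, leaving
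\begin{multline*}
\tau_D(f-f')^\top(\log f-\log f')+\tau_A(g-g')^\top(\log g-\log g')\\
=f^\top E(g-g')-(f-f')^\top Eg\le|E|_{\max}\,\delta.
\end{multline*}
Pinsker's inequality states that $\sum_af_a\log(f_a/f'_a)\ge\frac12\|f-f'\|_1^2$ for probability vectors. Applied in both directions, it bounds the left side below by $\tau_D\|f-f'\|_1^2+\tau_A\|g-g'\|_1^2$, which is at least $\delta^2/\theta$ by Cauchy--Schwarz. Hence $\delta\le\theta|E|_{\max}$. The two rates differ by at most $|\Lambda_{ij}|_{\max}\delta$, which proves the first claim.

By \eqref{eq:gap}, the two gaps differ by at most the $L^2(\bpi)$ operator norm of $\Lt(\bq)-\Lt(\bq')$. This is the middle term of the second claim. The first claim and the linearity of $\mathbf M_i$ bound it by $C\|\bq-\bq'\|_2$.
\end{proof}

\subsection{Case Study: A Two-Regime Game}

Take $N=2$, $\mathcal A_D=\mathcal A_A=\{0,1\}$ and $\tau_D=\tau_A=\tau$. Let $\mu_{12}(f,g)$ be the probability that the stabilizer plays action $1$, and let $\mu_{21}(f,g)$ be the probability that the attacker does. Both rates have the form \eqref{eq:rates}. With $d=q_2-q_1$, equation \eqref{eq:logit} gives
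\[
\mu_{12}^*(\bq)=\mu_{21}^*(\bq)=\frac1{1+e^{d/\tau}},
\qquad
\lambda_2(\bq)=\frac2{1+e^{d/\tau}}.
\]
Assumption~\ref{ass:main} holds on every nonempty compact set, with $\bpi=(\frac12,\frac12)$. Here $\omega(\bq)=|d|$, and the gap decays exponentially as $d\to+\infty$. So boundedness of $K$ cannot be dropped from Theorem~\ref{thm:main}(iii), and some exponential loss in Proposition~\ref{prop:floor} is unavoidable.

Along a closed-loop path, $d=k_2-k_1$ solves $d'=(\phi_{\tau,2}-\phi_{\tau,1})-\lambda_2(\bk)d$ with $d(0)=0$. Since $\|\bz^\perp\|=|z_2-z_1|/2$, the bound \eqref{eq:filter} is an equality on any initial interval where $\phi_{\tau,2}-\phi_{\tau,1}$ keeps one sign.

\subsection{Relation to the Original Proof and to Semicontraction}

The table lists the steps of \cite[Sections~4.1--4.2]{PanZhu} that Section~\ref{sec:proof} replaces.

\begin{center}
\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.45\textwidth}p{0.30\textwidth}@{}}
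\toprule
Step & Proof in \cite{PanZhu} & Present proof\\
\midrule
Regularity of the selection & Logit equations, entropy Hessians on the tangent spaces, implicit-function theorem & A limit of saddles is a saddle\\[3pt]
Uniform gap & Lipschitz bound on $K$, conjugation to a symmetric matrix, Weyl's bound, compactness & Minimum of a continuous positive function\\[3pt]
Energy identity & Commutation with the projection, then pairing of the projected flow & Pairing of the flow itself\\[3pt]
Integral bound & Division by the norm, Dini derivative at its zeros, comparison principle, integrating factor & Integrating factor and one maximum point\\
\bottomrule
\end{tabular}
\end{center}

Once the coefficients are known to be continuous, \eqref{eq:filter} can also be derived from Coppel's inequality for seminorms \cite[Theorem~11]{Jafarpour}. That route requires identifying the logarithmic seminorm of $-\Lt$ with $-\lambda_2$ (compare \cite[Lemma~9]{Jafarpour}) and then applying variation of constants. The proof of Coppel's inequality given there again differentiates the seminorm and invokes Gr\"onwall's lemma.

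The scalar implication in step (ii) is Ou-Iang's inequality with zero initial value, and we claim no novelty for it. We have not seen the maximum-point proof in print, although an argument this short may well be known.

\section{Conclusion}\label{sec:conclusion}

Under its original hypotheses, the spectral dissipation theorem of Pan and Zhu follows from continuity of the unique saddle, an energy identity, and the extreme value theorem. A minimum over $K$ gives the uniform rate, and a maximum over time gives the integral bound. The entropy enters this argument only through continuity and strict convexity. Its particular form is used in the explicit estimates, where it keeps the selected rates comparable with those of uniform play. The existence of a common invariant distribution remains an assumption on the model.

\section*{Declaration on the use of generative AI}
This paper was written by Claude, an AI system made by Anthropic.

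\end{document}
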